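# The Price of Hard Duration Limits in Vehicle Routing with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

When duration is not limited, serving stochastic demands in a fixed order costs at most a constant factor more than routing with full information. We determine when this remains true under a duration limit that must hold for every demand realization. We assume symmetric metric travel times and bounded, non-splittable demands revealed on arrival, and we allow preplanned returns to the depot. Let $W$ be the least limit that one vehicle can guarantee. There is a sharp threshold at the harmonic constant $h=1.69103\ldots$. With limit $hW$, some fixed tour is within an absolute constant factor of the full-information optimum on every realization. With limit $\rho W$ for fixed $\rho<h$, there are instances on which every feasible fixed order loses a factor linear in the number of customers. Adaptive policies that may defer service have no such threshold: with limit $(1+\varepsilon)W$, $0<\varepsilon\le1$, their worst-case loss is $\Theta(1/\sqrt\varepsilon)$. We also treat fleets in which customers are assigned to vehicles in advance. If $m$ is the minimum fleet size for a given limit, then in the worst case fixed tours need exactly $\lceil hm\rceil$ vehicles to come within a constant factor of the cost of an unlimited fleet. Adaptive policies achieve a factor depending only on $\varepsilon$ with $\lceil(1+\varepsilon)m\rceil$ vehicles.

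## 1 Introduction

Most methods for the vehicle routing problem with stochastic demands (VRPSD) fix the order of the customers in advance and restock at the depot when needed. This practice has a strong theoretical justification. A well-chosen fixed order is always within a constant factor of the best routing computed with all demands known (Gupta et al., 2012; Zhao and Xiao, 2026).

That justification assumes that a vehicle may stay on the road for as long as necessary. Erera, Morales and Savelsbergh (2010) argued that it may not. They required every tour, including its restocking detours, to meet a duration limit for every demand realization, and they showed how to test this requirement. Their experiments then asked what the requirement costs in expected travel time and in vehicles.

In this paper, we answer that question in the worst case over instances with symmetric metric travel times. Either goal is easy to meet alone. A plan built for the largest demands minimizes the maximum duration, but it is wasteful on ordinary days. A short tour is efficient on ordinary days, but it may load the vehicle badly on a heavy one. The issue is how much spare time, or how many spare vehicles, it takes to meet both.

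Consider first one vehicle. Let $W$ be the least limit that a class of policies can meet, and impose the limit $(1+\varepsilon)W$ with $0<\varepsilon\le1$. The table gives the worst-case ratio between the best expected cost in the class and the expected cost with full information. Preplanned returns to the depot are allowed, adaptive policies may defer service, and $h=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots$.

| | Non-splittable demands | Splittable demands |
|---|---|---|
| Fixed order | unbounded if $1+\varepsilon<h$; at most an absolute constant if $1+\varepsilon\ge h$ | $\Theta(1/\varepsilon)$ |
| Adaptive | $\Theta(1/\sqrt\varepsilon)$ | $\Theta(1/\sqrt\varepsilon)$ |

The upper left entry is our main result. Even with 69% spare time, and with all customers on a line, every fixed order can be worse than an adaptive policy by a factor linear in the number of customers. At exactly $h$, the loss drops to a constant.

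The same constant governs fleet size. Suppose that demands are non-splittable, each customer is assigned to one vehicle in advance, and $m$ is the minimum fleet size for the given limit. Fixed tours on $\lceil hm\rceil$ vehicles come within an absolute constant factor of the best solution with any number of vehicles. For every $m$, this fails with one vehicle fewer. If vehicles route adaptively among their own customers, $\lceil(1+\varepsilon)m\rceil$ of them give a factor $O(\varepsilon^{-6})$.

All our policies are deterministic, and their guarantees hold for each realization, so they need no distributional assumptions beyond the demand bounds. The lower bounds use independent demands whose maxima are far above their means. The constants in the threshold theorems are large, and we have not tried to optimize them.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 proves the threshold for one vehicle, and Section 5 treats adaptive policies. Section 6 turns to fleets. Section 7 considers split deliveries and tours without preplanned returns, and Section 8 concludes.

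## 2 Related Literature

Three lines of research bear on our results:

1. Routing with duration constraints;
2. Performance guarantees for fixed orders;
3. Bin packing with few open bins.

Erera et al. (2010) introduce the hard duration constraint studied here. They compute the maximum duration of a given tour by a longest path algorithm and use it within a tabu search. Goodson et al. (2013) develop rollout policies under duration limits, and Florio et al. (2021) give an exact algorithm for probabilistic duration constraints. These papers do not bound the loss caused by the constraint. Approximation algorithms for duration-constrained routing, such as those of Nagarajan and Ravi (2012) and Friggstad and Swamy (2014), concern deterministic problems. Bruyère et al. (2017) study the optimization of an expectation under a worst-case guarantee in games on graphs.

Guarantees for fixed orders build on the tour partitioning bounds of Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987). Bertsimas (1992) brings this analysis to the VRPSD, and Gupta et al. (2012) prove constant factors for arbitrary demand distributions. Zhao and Xiao (2026) obtain the factors 2 for splittable and 3 for non-splittable demands, and show that no fixed-order policy can improve on them. These results impose no duration limit. Tour partitioning readily handles limits $\rho W$ with $\rho>2$ (see Lemma 1), but it does not locate the threshold.

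The constant $h$ comes from bin packing. It is the asymptotic ratio of Next Fit Decreasing (Baker and Coffman, 1981) and the limiting ratio for online packing with boundedly many open bins (Lee and Lee, 1985). Galambos and Woeginger (1993) attain it with three open bins and repacking, and Grove (1995) attains it with lookahead. Wu and Lu (2022) use harmonic packing for deterministic routing on a line.

We borrow several tools from this literature. The weights are those of Baker and Coffman, the size families follow Woeginger (1993), and the sizes in our lower bound are the classical extremal ones. Closing a group of bins only when its weight pays for it is an idea of Galambos and Woeginger. We need a version in which no item is held back for long, and we prove it in Section 4.1. Section 6.3 uses the linear grouping of Fernandez de la Vega and Lueker (1981).

## 3 Routing Policies under a Hard Duration Limit

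There is a depot $0$ and a set $V$ of $n$ customers. Travel times $l(i,j)\ge0$ are symmetric and satisfy the triangle inequality, and $r_i=l(0,i)$. Cost and duration both mean travel time. A vehicle has capacity $Q$ and is refilled whenever it visits the depot.

The demand vector lies in $\mathcal U=\{d\in\mathbb Z_+^V:\underline d\le d\le\bar d\}$, where $1\le\bar d_i\le Q$. Every customer must be visited, and $d_i$ is revealed at the first visit. The *size* of customer $i$ is $s_i=\bar d_i/Q$. Unless stated otherwise, demands are non-splittable: each is delivered in one visit.

A *tour* $T$ is a sequence of customers, and $L(T)$ is its length from the depot and back. A *trip* is a tour served with one load. It is *feasible for $d$* if its demand under $d$ is at most $Q$, and *safe* if it is feasible for $\bar d$. A *plan* for $S\subseteq V$ is a partition of $S$ into safe trips.

Let $\mathrm{OPT}(d)$ be the least cost of serving $V$ when $d$ is known. Let $\tau$ be the length of a shortest tour through $V$, and put
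$$R(S,d)=\sum_{i\in S}2r_id_i/Q,\qquad R(d)=R(V,d).$$
A trip that visits $i$ has length at least $2r_i$. Hence, with or without splitting,
$$\mathrm{OPT}(d)\ge\max\{\tau,R(d)\}.\tag{1}$$

**Definition 1 (Adaptive policy).** An adaptive policy chooses each move and delivery using the demands observed so far. As in Dror et al. (1989), it may leave a customer unserved and return later.

**Definition 2 (Fixed-order policy).** A fixed-order policy selects an order of the customers in advance and serves each completely before first visiting the next. It may restock at any time, by any rule.

Our upper bounds need only a simple kind of fixed-order policy. Under the *detour-to-depot* rule $\mathcal P^{NS}$, a vehicle that cannot meet the demand of customer $i$ makes a round trip to the depot, at cost $2r_i$, and then delivers all of $d_i$. A *fixed tour with preplanned returns* is a list of tours, run one after another under $\mathcal P^{NS}$.

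**Definition 3 (Price of a duration limit).** A policy *meets* the limit $D$ if its duration is at most $D$ for every $d\in\mathcal U$. Given an instance and a class of single-vehicle policies, let $W$ be the least limit met by a policy in the class. The *price* of the class at $\rho\ge1$ is the supremum, over instances and demand distributions, of the least expected cost of a policy in the class that meets $\rho W$, divided by $\mathbf E[\mathrm{OPT}(d)]$.

For non-splittable demands, $W=\mathrm{OPT}(\bar d)$ in both classes, since an optimal plan can be followed whatever the demands are. The same equality holds for adaptive policies with splitting.

Our lower bounds use the following *low distribution*. Demands are independent. Each is set to 1 with probability $1-1/n^2$, and is otherwise uniform on $\{1,\dots,\bar d_i\}$. Every realization with $\mathbf 1\le d\le\bar d$ then has positive probability, and $d=\mathbf 1$ with probability at least $1-1/n$.

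**Observation 1.** *Given a tour of length $H$ through $V$, we may assume that every trip of a plan has length at most $H$.*

Indeed, a longer trip becomes shorter when its customers are visited in the order of the tour.

**Lemma 1.** *Let $T$ be a tour and $d\in\mathcal U$.*

*(a) $T$ can be cut into consecutive trips, feasible for $d$, of total length at most $L(T)+2R(T,d)$.*

*(b) If $T$ can be cut into consecutive trips, feasible for $d$, of total length $\ell$, then $\mathcal P^{NS}$ takes time at most $L(T)+\ell$ on $d$. In particular, it takes time at most $2L(T)+2R(T,d)$.*

*Proof.* Part (a) is the tour partitioning bound. Lay out the demands as consecutive half-open intervals, and mark points $Q$ apart with a uniformly random offset. Give each customer whose interval contains a mark a trip of its own. The remaining runs are feasible. Customer $i$ is marked with probability $d_i/Q$, and then adds at most $4r_i$.

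For (b), suppose that consecutive detours occur at $i$ and $k$. The demand from $i$ through $k$ then exceeds $Q$. So each trip contains at most one customer at which a detour occurs, and that detour is no longer than the trip. $\square$

## 4 Fixed Tours for a Single Vehicle

By Lemma 1, it suffices to find an order that is short and can also be cut cheaply into safe trips. We obtain one by packing together customers that lie close to each other along a given tour.

### 4.1 Packing along a tour

Let $a_1=1$, $t_j=a_j+1$ and $a_{j+1}=a_jt_j$. Then
$$\frac1{a_j}=\frac1{t_j}+\frac1{a_{j+1}},\qquad \sum_{i<j}\frac1{t_i}=1-\frac1{a_j},\qquad h=\sum_{j\ge1}\frac1{a_j}.$$
A size $x\in(1/a_{j+1},1/a_j]$ has *level* $j$. Its *bonus* and *weight* are
$$b(x)=\begin{cases}1/a_{j+1}&\text{if }x>1/t_j,\\ x/t_j&\text{otherwise,}\end{cases}\qquad w(x)=x+b(x).$$
The definitions give
$$b(x)\ge x/t_j\ \text{ if $x$ has level at most }j,\qquad b(x)\le x/t_j\ \text{ if }x\le1/t_j.\tag{2}$$
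We regard customers as items to be packed into unit bins. We write $s(B)$ and $w(B)$ for the total size and weight of a set $B$.

**Lemma 2 (Baker and Coffman, 1981).** *If $s(B)\le1$, then $w(B)\le h$.*

*Proof.* Sort $B$ by decreasing size. Let $j$ be the first index for which the $j$-th item is absent or lies outside $(1/t_j,1/a_j]$. The items from position $j$ onward have total size at most $1/a_j$, and so each has size at most $1/t_j$. By (2), their total bonus is at most $1/a_{j+1}$. The bonus of $B$ is therefore at most $\sum_{i\le j}1/a_{i+1}<h-1$. $\square$

Put $R_w(S)=\sum_{i\in S}2r_iw(s_i)$. Applying Lemma 2 to each trip gives
$$R_w(S)\le h\cdot(\text{length of any plan for }S).\tag{3}$$

Divide the sizes in $(0,1/2]$ into three *families*:
$$\text{I: }\bigcup_{j\ge2}\Big(\frac1{t_j},\frac1{a_j}\Big],\qquad \text{II: }\bigcup_{j\ge2}\Big(\frac1{t_j+1},\frac1{t_j}\Big],\qquad \text{III: }\bigcup_{j\ge2}\Big(\frac1{a_{j+1}},\frac1{t_j+1}\Big].$$

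**Lemma 3.** *Suppose that an item of size $z$ and level $j$ does not fit into a bin $B$. If all items in $B$ belong to the family of $z$ and have level at most $j$, then $w(B)\ge1$.*

*Proof.* We have $s(B)>1-z$, and $w(B)\ge(1+1/t_j)s(B)$ by (2).

*Family I.* An item of level below $j$ has bonus at least $1/a_j\ge z$, which suffices. If there is no such item, then $B$ holds $a_j$ items, each of weight more than $1/a_j$.

*Family II.* An item $x$ of level $i<j$ has $x>z$ and bonus $x/t_i\ge2x/t_j$. In that case
$$w(B)>1-z+(1-z+x)/t_j\ge1.$$
If there is no such item, then $B$ holds $t_j$ items. Thus $s(B)>t_j/(t_j+1)$, which suffices.

*Family III.* Here $s(B)>1-z\ge t_j/(t_j+1)$. $\square$

First Fit Decreasing (FFD) takes items in decreasing order of size and puts each into the first bin with room for it. Within one family, every FFD bin except the last has weight at least 1. To see this, apply Lemma 3 at the moment the last bin is opened. The next lemma removes the exception, while holding back only items from a designated set.

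**Lemma 4.** *Let $O$ and $F$ be disjoint sets of items from one family, with $s(O)\le3/2$ and $s(F)\ge8$. There is a set $O'\subseteq F$ with $s(O')\le3/2$ such that $B=(O\cup F)\setminus O'$ can be packed into at most $w(B)$ bins.*

*Proof.* Form $Z$ by taking the smallest items of $F$ until their total size exceeds 1. Then $s(Z)\le3/2$, and $\sigma=s(F\setminus Z)>6$. Pack $O\cup(F\setminus Z)$ by FFD into bins $B_1,\dots,B_k$. Add items of $Z$ to $B_k$ in decreasing order of size until one does not fit. Let $z$ be its size and $j$ its level. Let $O'$ be the unpacked part of $Z$.

If all items in $B_k$ have level at most $j$, then every bin has weight at least 1, and we are done.

Otherwise $B_k$ contains an item of size at most $1/a_{j+1}<z$. This item was placed by FFD, so each earlier bin has free space less than $1/a_{j+1}\le1/6$. Consequently $k-1\le\frac65(\sigma+\frac32)$. Since $a_j\ge2$, the free space in all $k$ bins is at most
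$$\frac{k-1}{a_{j+1}}+\frac1{a_j}\le\frac1{t_j}\Big(\frac{k-1}2+\frac32\Big)\le\frac1{t_j}\cdot\frac{3\sigma+12}5\le\frac\sigma{t_j}.$$
Every item of $F\setminus Z$ has size at least $z$, so by (2) these items have total bonus at least $\sigma/t_j$. The bonus covers the free space, and $w(B)\ge k$. $\square$

**Proposition 1.** *Let $T$ be a tour through $S$ of length at most $H$. In polynomial time one can find a plan for $S$ of length at most $R_w(S)+225H$, in which each trip has length at most $H$. Its trips can be listed so that their concatenation is a tour of length at most $184H$.*

*Proof.* Give each customer of size above $1/2$ its own trip, and list these trips in the order of $T$. Such a customer has weight above 1, so its term in $R_w(S)$ pays for its trip. The concatenation has length at most $H$.

Now consider the customers of one family in the order of $T$. Cut them into consecutive windows $F_1,\dots,F_p$, closing a window as soon as its size reaches 8. The last window has size below 8 and may be empty. Let $F_0=O_0=\emptyset$.

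For $g<p$, apply Lemma 4 to $O_{g-1}$ and $F_g$. This packs a *batch* $B^g$ into $k_g\le w(B^g)$ bins and holds back a set $O_g\subseteq F_g$. Pack the last batch $O_{p-1}\cup F_p$ by FFD. Each batch has size at most 10, and the last has size below $9.5$. By (2), $w(x)\le3x/2$ for $x\le1/2$. Hence every batch uses at most 15 bins.

Turn each bin into a trip that follows the order of $T$. Its length is then at most $H$. Let $P_g$ be the portion of $T$ from the first to the last customer of $F_{g-1}\cup F_g$, and let $\lambda_g$ be its length. Each edge of $T$ lies in at most two portions, so $\sum_g\lambda_g\le2H$.

If $r$ is the least depot distance in batch $g$, each of its trips has length at most $2r+2\lambda_g$. For $g<p$, we have $2rk_g\le R_w(B^g)$. For the last batch, we use $2r\le H$. The trips of the family therefore exceed its share of $R_w(S)$ by at most $30\sum_g\lambda_g+15H\le75H$.

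List the trips batch by batch. To visit the customers in this order, walk once along $T$. On reaching the start of $P_g$, sweep out and back over $P_g$ once for each bin of batch $g$. This walk has length at most $H+30\sum_g\lambda_g\le61H$.

Adding the three families and the large customers gives the bounds $3\cdot75H$ and $3\cdot61H+H$. $\square$

### 4.2 The threshold

The additive terms in Proposition 1 would violate a hard limit. We cancel them by keeping a small part of the original plan, on which the factor $h$ is not lost.

**Proposition 2.** *Given a plan for $V$ of length $P$ and a tour through $V$ of length $H$, one can find in polynomial time a fixed tour with preplanned returns that meets the limit $hP$ and costs at most $2R(d)+969H$ on every $d\in\mathcal U$.*

*Proof.* If $P\le601H$, follow the plan. Otherwise use Observation 1 to select trips of total length $X\in[600H,601H]$, and run them as planned. Apply Proposition 1 to the remaining customers, and run the concatenation under $\mathcal P^{NS}$. By Lemma 1(b) and (3), the duration is at most
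$$X+h(P-X)+225H+184H\le hP,$$
because $600(h-1)>409$. Also by Lemma 1(b), the cost is at most $601H+368H+2R(d)$. $\square$

We state the matching instances in a form that also covers fleets. In a fleet solution, each customer is assigned to one vehicle in advance.

**Proposition 3.** *For each $1\le\rho<h$ there are an integer $J$ and a constant $\gamma>0$ with the following property. For all positive integers $m$ and $k$, there is an instance on a line with $n=Jmk$ customers, the low distribution, and $\mathrm{OPT}(\bar d)=2mk$, such that:*

*(a) every collection of fixed-order policies whose total duration on $\bar d$ is at most $2\rho mk$ costs at least $\gamma n$ on every realization;*

*(b) $m$ adaptive vehicles can meet the limit $2k$ at expected cost at most $2m+2$;*

*(c) $Jm$ tours under $\mathcal P^{NS}$ can meet the limit $2k$ at expected cost at most $2Jm+2$.*

*Proof.* Choose $J$ with $h_J=\sum_{j\le J}1/a_j>\rho$, and define $\eta>0$ by $\rho/(1-J\eta)=(\rho+h_J)/2$. Let $N=mk$ and $Q=na_{J+1}$. Put the depot at 0. For each $j\le J$, put $N$ customers of *type* $j$ at the point $1-(j-1)\eta$, with maximum demand $Q/t_j+1$.

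Taking one customer of each type gives total maximum demand $Q-n+J\le Q$. So there is a plan with $N$ trips of length 2. It is optimal, because no two customers of type 1 share a safe trip.

(a) Let $K$ be the number of adjacent pairs of different types in the orders. On $\bar d$, the customers served between two depot visits are consecutive in an order and have total size at most 1. Thus at most $K$ trips serve more than one type.

Give a customer of type $j$ the value $1/a_j$, which is less than twice its size. A trip serving one type has value at most 1, and any trip has value at most 2. There are therefore at least $Nh_J-K$ trips, each of length at least $2(1-J\eta)$. The duration bound gives
$$Nh_J-K\le\frac{\rho N}{1-J\eta},\qquad\text{so}\qquad K\ge\frac{N(h_J-\rho)}2.$$
Following the orders costs at least $\eta K$ on every realization. Take $\gamma=\eta(h_J-\rho)/(2J)$.

(b) Give each vehicle $k$ trips of the plan. On the way out on its first trip, it observes all its customers at no extra cost. If all their demands are 1, it serves them on the way back. Otherwise it serves the first trip on the way back and then follows the plan.

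(c) Give each vehicle $k$ customers of one type. It makes at most $k-1$ detours.

In (b) and (c), each vehicle travels at most 2 when $d=\mathbf 1$. The other realizations have total probability at most $1/n$ and cost at most $2n$. $\square$

**Theorem 1.** *For non-splittable demands, the price of fixed-order policies is at most $971$ for $\rho\ge h$. For each fixed $1\le\rho<h$ it is infinite. More precisely, there are arbitrarily large instances on a line, with independent demands, on which every fixed-order policy meeting $\rho W$ has expected cost $\Omega(n)$ times that of an adaptive policy meeting $W$.*

*Proof.* For the upper bound, apply Proposition 2 to an optimal plan and a shortest tour, and use (1). For the lower bound, apply Proposition 3 with $m=1$. $\square$

The linear loss is the largest possible, since $W\le n\tau$. Proposition 3(a) also holds if restocking decisions are made with all demands known. No better recourse rule can therefore move the threshold.

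## 5 Adaptive Policies for a Single Vehicle

An adaptive vehicle with enough spare time can inspect every customer before making any delivery. If it lacks this time, it can follow the plan. Choosing between the two gives a price of $O(1/\varepsilon)$.

To do better, the vehicle first inspects a small group of planned trips while running others. High demands in the group show that following the plan is affordable. Low demands save enough time to inspect everyone.

**Proposition 4.** *Given a plan for $V$ of length $P$, a tour $T$ through $V$ of length $H$, and $0<\varepsilon\le1$, there is a polynomial-time adaptive policy that meets the limit $(1+\varepsilon)P$ and costs at most $(7H+3R(d))/\sqrt\varepsilon$ on every $d\in\mathcal U$. This also holds for splittable demands and plans with split deliveries.*

*Proof.* In the splittable case, regard each delivery in the plan as a separate customer, with the planned amount as its maximum demand. Distribute each realized demand among its copies greedily. This preserves $H$ and $R(d)$, so it suffices to treat the non-splittable case.

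Let $G=\sqrt\varepsilon P$. If $H\ge G/6$, follow the plan, at cost at most $6H/\sqrt\varepsilon$. If $H\le\varepsilon P$, inspect all customers along $T$. Then use the shorter of the plan and the routing from Lemma 1(a), at total cost at most $2H+2R(d)$.

Assume now that $\varepsilon P<H<G/6$. Let $M=\lceil2H/(\varepsilon P)\rceil$, so that $3\le M\le3H/(\varepsilon P)$ and
$$M(G+H)\le3.5H/\sqrt\varepsilon<P.$$
By Observation 1, we can form $M$ disjoint groups of trips, each of total length between $G$ and $G+H$. Shortcut $T$ to a cycle on the customers of these groups.

Each maximal run of one group on this cycle is preceded by a customer of another group. From that customer, the vehicle can inspect the run and come back. Inspecting a whole group in this way costs at most twice the length of the cycle edges that enter its customers. Summed over all groups, this is at most $2H$. So some group, with customer set $Y$, can be inspected at cost at most $2H/M\le\varepsilon P$.

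Run the trips of the other $M-1$ groups, inspecting $Y$ along the way. At this point, the time spent plus the length of the remaining planned trips is at most $(1+\varepsilon)P$. There are two cases.

1. If $2R(Y,d)>G-2H$, finish the plan. Here $R(d)>G/3$, so the cost is at most $P+\varepsilon P\le3R(d)/\sqrt\varepsilon+H$.

2. Otherwise, Lemma 1(a) serves $Y$ in time at most $G-H$, which saves at least $H$. Spend this saving on inspecting all remaining customers along $T$. Serve them by the shorter of the remaining plan and the routing from Lemma 1(a). The limit is met, and the cost is at most $3.5H/\sqrt\varepsilon+3H+2R(d)$. $\square$

**Theorem 2.** *For splittable or non-splittable demands and $0<\varepsilon\le1$, the price of adaptive policies at $\rho=1+\varepsilon$ lies between $1/(5\sqrt\varepsilon)$ and $10/\sqrt\varepsilon$.*

*Proof.* The upper bound follows from Proposition 4 and (1).

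For the lower bound we may assume $1/\sqrt\varepsilon>5$, since the price is at least 1. Let $n$ be the largest integer with $n^2\varepsilon<1$. Place $n$ customers at distance 1 from the depot and $2/n$ from one another. Let $\bar d_i=Q=n$, with the low distribution. Then $W=2n$ and $\mathrm{OPT}(\mathbf 1)\le4$, so $\mathbf E[\mathrm{OPT}(d)]\le6$.

Suppose that on $d=\mathbf 1$ a policy moves directly between two customers. Consider the first such move. Let it start at customer $i$, with $p$ customers visited so far, including $i$. Raise the demands of the other $n-p$ customers to $Q$. The policy still makes the move.

It has already made at least $p-1$ trips that visit neither $i$ nor any of these $n-p$ customers. The latter and $i$ have total demand $(n-p)Q+1$, which needs at least $n-p+1$ other trips, even with splitting. Including the direct move, the duration is at least $2n+2/n>(1+\varepsilon)W$.

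A policy that meets the limit therefore makes no direct move on $d=\mathbf 1$, and costs at least $2n$ there. Its expected cost is at least $2(n-1)$. The ratio is at least
$$\frac{n-1}3\ge\frac{1/\sqrt\varepsilon-2}3\ge\frac1{5\sqrt\varepsilon}.\qquad\square$$

## 6 Fleets

We now keep the limit $D$ fixed and add vehicles. Demands are non-splittable, and $2r_i\le D$ for all $i$. As in Erera et al. (2010), a *solution* assigns each customer to one vehicle in advance. Each vehicle follows a policy on its own customers that meets $D$.

A *districting* is a partition of $V$ into sets that each have a plan of length at most $D$. Every solution defines a districting, and every districting gives a solution. The minimum fleet size $m$ is thus the least number of sets in a districting.

Let $H_S$ be the length of a shortest tour through $S$. Fix a districting $\mathcal S$, with any number of sets, that minimizes $\Lambda=\sum_{S\in\mathcal S}H_S$. Whatever its fleet size and policies,
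$$\text{every solution costs at least }\max\{\Lambda,R(d)\}\text{ on every }d.\tag{4}$$
For $S\in\mathcal S$ we have $H_S\le D$, $R(S,\bar d)\le D$ and $R_w(S)\le hD$.

Also fix plans for a fleet of $m$ vehicles, and call them the *base schedule*. Its length is at most $mD$. Since $\tau\le\Lambda$, we may assume that each of its trips has length at most $\Lambda$.

### 6.1 Assigning trips to vehicles

**Definition 4 (Block).** A *block* of *spread* $\lambda$ is a list of disjoint safe trips, each of length at most $\min\{\lambda,D\}$, whose customers lie on a tour of length at most $\lambda$. It is *ordered* if the concatenation of its trips is such a tour. If its trips have total length $\ell$, its *overhead* is $\omega=\lambda(1+\ell/D)$.

Place the working days of the vehicles end to end on one axis, so that vehicle $v$ owns the interval $[(v-1)D,vD]$. The axis is only an accounting device, and the vehicles operate independently.

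**Lemma 5.** *Starting at any point of the axis, a block with customer set $B$ can be assigned to vehicles using an interval of length at most $\ell+4\omega$. It then costs at most $2R(B,d)+4\omega$ on every $d$. If the block is ordered, fixed tours with preplanned returns suffice.*

*Proof.* Suppose first that $\lambda>D/4$, so that $\ell\le4\omega$. Run the trips as planned, moving to the next day whenever a trip does not fit. The time skipped is less than the length of that trip. The interval used is at most $2\ell$, and the cost is $\ell$.

Now let $\lambda\le D/4$. A sublist with customers $B'$ and total length $\ell'$ can be served in time at most
$$\min\{\lambda+\ell',\ 2\lambda+2R(B',d)\}.$$
For an ordered block, this follows from Lemma 1(b). For any other block, inspect $B'$ and then use the shorter of the planned trips and the routing from Lemma 1(a).

In each day, take the longest next sublist, possibly empty, for which $\lambda+\ell'$ fits into the remaining time. Each day uses at most $2\lambda$ of the axis beyond the length of its trips. Every day other than the first and last holds trips of length at least $D-2\lambda\ge D/2$. So at most $2+2\ell/D$ days are involved, and both bounds follow. $\square$

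### 6.2 Fixed tours

**Theorem 3.** *There is an absolute constant $C$ with the following property. Every instance with non-splittable demands and minimum fleet size $m$ has a solution with at most $\lceil hm\rceil$ vehicles, each running a fixed tour with preplanned returns, whose cost on every realization is at most $C$ times that of any solution.*

*Conversely, for all integers $m$ and $m'$ with $1\le m\le m'<hm$, no constant factor holds for fixed-order solutions with at most $m'$ vehicles, even in expectation.*

*Proof.* Lay out the base schedule on $[0,mD]$. Let $x=C_1\Lambda$, where $C_1$ is chosen below. If $x\ge mD$, use the base schedule.

Otherwise keep the trips that start before $x$. They end by $x+\Lambda$. The other trips have total length at most $mD-x$. If $V'$ is their customer set, then $R_w(V')\le h(mD-x)$ by (3).

For each $S\in\mathcal S$, Proposition 1 turns $S\cap V'$ into an ordered block of spread $184H_S$ and length at most
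$$R_w(S\cap V')+225H_S\le227D.$$
Its overhead is therefore $O(H_S)$. Assign these blocks in succession by Lemma 5. For an absolute constant $C_2$, the last one ends by
$$x+h(mD-x)+C_2\Lambda.$$
With $C_1=C_2/(h-1)$, this equals $hmD$, so at most $\lceil hm\rceil$ vehicles are used. The cost is at most $2R(d)+O(\Lambda)$, and (4) gives the first claim.

For the converse, apply Proposition 3 with $\rho=m'/m$ and $D=2k$. The minimum fleet size is $m$. By part (a), fixed-order solutions with at most $m'$ vehicles cost at least $\gamma Jmk$. By part (c), some solution has expected cost at most $2Jm+2$. Let $k$ tend to infinity. $\square$

### 6.3 Adaptive policies

Adaptive vehicles can use blocks that are not ordered. We create such blocks by replacing most of the base schedule with many copies of a few trips.

**Proposition 5.** *For $0<\delta\le1/3$, the customers can be partitioned into blocks of total length at most $(1+O(\delta))mD+O(\Lambda/\delta^5)$ and total overhead $O(\Lambda/\delta^5)$. The implied constants are absolute.*

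*Proof.* We set aside some customers in a set $Y$. At the end, Lemma 1(a) with $d=\bar d$ makes each $S\cap Y$, $S\in\mathcal S$, a block of spread $H_S$ and length at most $H_S+2R(S\cap Y,\bar d)\le3D$. These blocks have total overhead at most $4\Lambda$ and total length at most
$$\Lambda+2R(Y,\bar d).\tag{5}$$

*Step 1: Trimming.* For each trip $A$ of the base schedule, let $L_A$ be its original length. Move its customers with $2r_i<\delta L_A$ to $Y$. In total, this adds at most $2\delta mD$ to (5). From now on, $A$ denotes the remaining customers.

If $R(A,\bar d)\le L_A/2$, move all of $A$ to $Y$ and delete the trip. This adds at most $L_A$ to (5). Since $2r_i\le H_S$ for $i\in S$, the surviving trips satisfy
$$\sum_AL_A^2\le\sum_A2L_AR(A,\bar d)\le\frac2\delta\sum_{i\in V}(2r_i)^2s_i\le\frac2\delta\sum_{S\in\mathcal S}H_SR(S,\bar d)\le\frac{2D\Lambda}\delta.\tag{6}$$
Make each surviving trip with $L_A>D/2$ a block by itself. Its overhead is at most $2L_A\le4L_A^2/D$, and these terms sum to $O(\Lambda/\delta)$. Call the other surviving trips *short*. The remaining steps concern only their customers.

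*Step 2: Cells and groups.* Cut the tour of each district greedily into *cells*. A cell consists of its first customer $c$ and all following customers within distance $\delta^2r_c$ of $c$ along the tour. We name the cell after $c$. Each of its members $i$ has $r_c/2\le r_i\le2r_c$. The next cell starts more than $\delta^2r_c$ further along the tour, and the last cell of $S$ has $r_c\le H_S$. Hence
$$\sum_cr_c\le2\Lambda/\delta^2.\tag{7}$$

Call a customer *large* if its size exceeds $\delta$, and *small* otherwise. Sort the $n_c$ large customers of cell $c$ by decreasing size. Cut them into groups of $\lceil\delta^2n_c\rceil$ customers, the last possibly smaller. There are at most $\lceil1/\delta^2\rceil$ groups.

*Step 3: Few patterns.* A *pattern* is a pair $(A,c)$, where $A$ is a short trip and $c$ is a cell that meets it. The pattern has one *slot* for each large customer of $A$, labelled by that customer's cell and group. It also has an *allowance* for small customers of cell $c$, equal to the total size $\sigma_A$ of the small customers of $A$.

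Consider multiplicities $x_{A,c}\ge0$ that satisfy the following equations.

1. For each group, the total number of slots with its label equals its cardinality.
2. For each cell, the total allowance equals the total size of its small customers.
3. $\sum x_{A,c}L_A=\sum_AL_A$ and $\sum x_{A,c}L_A^2=\sum_AL_A^2$, with $A$ ranging over the short trips.

One solution lets $x_{A,c}$ be the fraction of $\sigma_A$ that lies in $c$. If $\sigma_A=0$, it gives multiplicity 1 to any one pattern of $A$.

Take a basic feasible solution. The columns in its support are linearly independent, so they contain a nonsingular square submatrix that uses all of them. A nonzero term of its determinant matches the patterns in the support to distinct equations in which they appear.

At most two patterns are matched to the equations in item 3, and each has $L_A\le\Lambda$. A pattern matched to an equation of cell $c'$ has a customer $i\in A$ in that cell, so $L_A\le2r_i/\delta\le4r_{c'}/\delta$. Each cell has at most $2/\delta^2$ equations. By (7),
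$$\sum_{(A,c):\,x_{A,c}>0}L_A=O(\Lambda/\delta^5).\tag{8}$$

*Step 4: Filling the patterns.* Make $\lceil x_{A,c}\rceil$ copies of each pattern. In each cell, move the first group to $Y$, and put the customers of each later group into slots of the preceding group. Fill the allowances of each cell in turn with its small customers. Whenever a customer does not fit, move it to $Y$ and go to the next allowance. Equations 1 and 2 ensure that every customer is placed or moved. Every copy is a safe trip, since its total size is at most that of $A$.

A pattern involves at most $1/\delta+1$ cells, all of which meet $A$. Extend the original trip by a round trip through each such cell $c'$, at cost at most $2\delta^2r_{c'}\le2\delta^2L_A$ per cell. The resulting walk visits all customers of these cells and has length at most
$$(1+3\delta)L_A\le2L_A\le D.$$
Route each copy by shortcutting this walk. The copies of the pattern then form a block with overhead at most $4L_A+4x_{A,c}L_A^2/D$. By item 3, (6) and (8), these overheads sum to $O(\Lambda/\delta^5)$. The copies have total length at most $(1+3\delta)\sum_{A\text{ short}}L_A+O(\Lambda/\delta^5)$.

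It remains to bound what this step adds to $R(Y,\bar d)$. Each copy rejects at most one small customer, which contributes at most $2\delta L_A$. The first groups contribute at most $\sum_c4r_c(\delta^2n_c+1)$, and
$$\sum_cr_cn_c\le\sum_{i\text{ large}}2r_i\le R(\bar d)/\delta\le mD/\delta.$$
By (7) and (8), the two contributions total $O(\delta mD+\Lambda/\delta^5)$. The original lengths of the deleted, long and short trips sum to at most $mD$, and the result follows. $\square$

**Theorem 4.** *Let $0<\varepsilon\le1$. Every instance with non-splittable demands and minimum fleet size $m$ has a solution with at most $\lceil(1+\varepsilon)m\rceil$ adaptive vehicles whose cost on every realization is $O(\varepsilon^{-6})$ times that of any solution.*

*Proof.* Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. If $mD\le\Lambda/\delta^6$, use the base schedule. Otherwise $\Lambda/\delta^5<\delta mD$. By Lemma 5, the blocks of Proposition 5 then fit into an interval of length $(1+O(\delta))mD\le(1+\varepsilon)mD$. In both cases the cost is at most $2R(d)+O(\Lambda/\delta^6)$. Now apply (4). $\square$

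The constructions in Theorems 3 and 4 take polynomial time once the base schedule, the districting and its tours are given. We do not claim that optimal choices of these inputs can be found efficiently.

## 7 The Recourse Rules Revisited

The tours of Erera et al. (2010) contain no preplanned returns. For one vehicle, this restriction moves the threshold from $h$ to 2.

**Proposition 6.** *For non-splittable demands, some single tour under $\mathcal P^{NS}$ meets the limit $2\,\mathrm{OPT}(\bar d)$ and costs $O(\mathrm{OPT}(d))$ on every $d$. For each $\rho<2$, there is an instance on which no such tour meets the limit $\rho\,\mathrm{OPT}(\bar d)$.*

*Proof.* Let $P=\mathrm{OPT}(\bar d)$. If $(2-h)P\ge409\tau$, use the concatenation from Proposition 1. Its duration is at most $hP+409\tau\le2P$, and its cost is at most $368\tau+2R(d)$. Otherwise concatenate the trips of an optimal plan. By Lemma 1(b), the duration is at most $2P=O(\tau)$.

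For the second claim, put $n$ customers with $\bar d_i=Q$ at the leaves of a unit star centered at the depot. Then $P=2n$, while every tour takes time $4n-2$ on $\bar d$. $\square$

Erera et al. also study the splittable rule $\mathcal P^S$, under which the vehicle delivers its remaining stock before each detour. Splitting removes the threshold, but the price of fixed orders still grows faster than that of adaptive policies. Recall that $W$ here is the least limit that a fixed-order policy can meet.

**Theorem 5.** *For splittable demands and $0<\varepsilon\le1$, the price of fixed-order policies at $\rho=1+\varepsilon$ lies between $1/(28\varepsilon)$ and $3/\varepsilon$.*

*Proof.* Run $\mathcal P^S$ on a shortest tour $1,\dots,n$. Let $e_i$ be the number of detours at the first $i$ customers minus $(d_1+\dots+d_i)/Q$. Then $e_i\in[-1,0]$. Put $r_{n+1}=0$ and sum by parts, as in Zhao and Xiao (2026, Lemma 8). The detours cost
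$$R(d)+2\sum_{i=1}^ne_i(r_i-r_{i+1})\le R(d)+2\sum_{i=1}^n(r_{i+1}-r_i)^+\le R(d)+\tau.$$
The duration is thus at most $R(d)+2\tau\le3\,\mathrm{OPT}(d)$. Since $R(d)\le W$, the limit is met if $2\tau\le\varepsilon W$. Otherwise a policy that meets $W$ costs less than $2\tau/\varepsilon$. This proves the upper bound.

For the lower bound we may assume $\varepsilon\le1/4$. Let $k=\lceil1/\varepsilon\rceil$, $Q=2k$ and $\eta=8\varepsilon\le2$. There are $k$ *far* customers at one point at distance 2 from the depot, with maximum demand $Q-1$. There are $k$ *near* customers with demand 1. Each is at distance 1 from the depot and from the far point, and at distance $\eta$ from the other near customers. Use the low distribution.

On $\bar d$, at least $k$ trips must deliver to far customers. Pairing near and far customers shows that $W=4k$. Also $\mathrm{OPT}(\mathbf 1)\le4+(k-1)\eta\le12$, so $\mathbf E[\mathrm{OPT}(d)]\le14$.

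Fix an order, and call a near customer *isolated* if it is not adjacent to a far customer in the order. On $\bar d$, shortcut each trip to the customers that receive a delivery. These are consecutive in the order. Suppose that $q$ of them are isolated.

If the trip has no far customer, its length is at least $q\eta$. If it has one, each of its runs of near customers contains a customer that is not isolated. Deleting the isolated customers then saves $\eta$ each and leaves a trip of length at least 4.

The duration on $\bar d$ is therefore at least $4k$ plus $\eta$ times the number of isolated customers. To meet the limit $4k(1+\varepsilon)$, at most $k/2$ near customers can be isolated. The order then contains at least $k/2$ moves between near and far customers. It costs at least $k/2\ge1/(2\varepsilon)$ on every realization. $\square$

## 8 Conclusion

For symmetric metric travel times and non-splittable demands, fixed orders keep a constant-factor guarantee under a hard duration limit exactly when the available time is at least $h$ times its minimum. The same threshold applies to fleet size, measured against an unlimited fleet with assigned customers. Below the threshold, no restocking rule gives a bounded loss. Adaptive policies that may defer service give a bounded loss with any fixed positive margin.

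The large losses require highly variable demands. If $\mathbf E[d_i]\ge\bar d_i/\kappa$ for all $i$, Lemma 1(a) shows that following an optimal plan loses a factor of at most $1+2\kappa$. The experiments of Erera et al. (2010) have $\kappa\le5/3$, so they lie well outside the regime of our lower bounds. It remains open to find the best constant at the threshold, the right dependence on $\varepsilon$ in Theorem 4, and the price of policies that may reorder customers but may not defer service.
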